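# Least Favourable Submodels for Nonregular Affine Functionals

Claude

*Autonomous unpublished manuscript*

## Summary

An affine functional with values in $\mathbb R^k$ is estimated, under squared Euclidean loss, from an i.i.d. sample from a dominated convex model. No differentiability is assumed. We show that a submodel whose number of elements depends only on $k$ accounts for the minimax risk up to a factor of order $\log^3(2k)$, and of order $\log(2k)$ if the model is symmetric. Along subsequences there is therefore a limit experiment that is least favourable up to these factors.

The logarithm is necessary. In certain symmetric models, along a sequence of sample sizes, every limit experiment loses a factor of order $\log k$. Even for $k=1$ there is a convex model in which, along such a sequence, every limit experiment misses the minimax constant.

For Hilbert-valued affine functionals whose range has polynomial entropy, the same argument shows that Fano's bound, in its rate-distortion form, is sharp up to a factor $\log^3 n$.

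*Key words:* Convex model; Fano's inequality; Least favourable submodel; Limit experiment; Minimax risk.

## 1 Introduction

Le Cam (1972) proposed to bound the performance of estimators by solving the estimation problem in a limit experiment. For differentiable functionals the choice of limit goes back to Stein (1956): one localizes along a least favourable finite-dimensional submodel. Van der Vaart (1991, §1) asked which limit should be taken for nonregular functionals, and suggested extending the notion of a least favourable submodel to them. His minimax theorem turns every limit experiment into a lower bound. The question is how close the best of these bounds comes to the true risk.

For nonlinear functionals it can be very far off (Bickel & Ritov, 1988; Ritov & Bickel, 1990). We study affine functionals on convex models. This class includes estimation of a density at given points, deconvolution, mixtures, interval censoring and other linear inverse problems.

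Our first result is a *least favourable submodel theorem*. For a functional with values in $\mathbb R^k$ there is a submodel, of size bounded in terms of $k$ alone, that loses at most a power of $\log k$. It is found by maximizing a version of Fano's bound, which involves only the information in a single observation. The constants are absolute. The result extends to Hilbert-valued functionals with totally bounded range.

Our second result shows that *some loss is unavoidable*. For symmetric models the worst loss has exact order $\log k$, whichever limit is taken. For real functionals the loss is bounded, but it can be strictly larger than one. Thus an exactly least favourable submodel need not exist, even approximately through submodels of larger and larger fixed dimension. The reason is that a certain quadratic function of the parameter can be estimated on every submodel of bounded dimension, but not on the whole model.

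The closest earlier work concerns $k=1$. Donoho & Liu (1991) showed that two-point submodels give the minimax rate, and that in Gaussian shifts the hardest one-dimensional submodel loses a factor of at most $1.25$. Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) gave general nonasymptotic comparisons. Applied to each coordinate, these results lose a factor $k$, as two-point bounds must already for a normal mean.

Sharper results for vectors use additional structure. Examples are a loss comparable to the metric of the model (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999; Shrotriya & Neykov, 2022), or parameter sets defined by quadratic constraints (Juditsky & Nemirovski, 2020). For general convex models Chen et al. (2024) obtain bounds that differ by the logarithm of a covering number. Here the entropy enters through a further logarithm.

Two limitations should be noted. For convex models without symmetry we do not determine the exact power of $\log k$, which lies between one and three. Also, the counterexamples are built for the purpose, and the gap obtained for $k=1$ is very small.

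Definitions are given in §2 and the main theorems in §3. Their consequence for limit experiments is derived in §4, and §5 lists some examples. The upper bounds are proved in §§6–7 and the counterexamples are constructed in §§8–10.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. All priors have finite support. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $\rho(P,Q)=\int\sqrt{dP\,dQ}$ is the Hellinger affinity. For a random vector, $\operatorname{Var}V=E\|V-EV\|^2$.

## 2 Submodels and Lower Bounds

Let $\mathcal P$ be a convex, dominated set of probability measures, and let $\kappa$ be an affine map from $\mathcal P$ to a Hilbert space. We assume that this space is $\mathbb R^k$, or else that $\kappa(\mathcal P)$ is totally bounded. One observes a sample $X^n=(X_1,\dots,X_n)$ from $P\in\mathcal P$. For $\mathcal Q\subset\mathcal P$ set
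$$M_n(\mathcal Q)=\inf_T\sup_{P\in\mathcal Q}E_P\|T(X^n)-\kappa(P)\|^2,\qquad M_n=M_n(\mathcal P).$$
Write $B_n(\pi)$ for the Bayes risk of a prior $\pi$. The minimax theorem (Le Cam, 1986, Ch. 2; compare the proof of Theorem 6.2 in van der Vaart, 1991) gives
$$M_n=\sup_\pi B_n(\pi).\tag{2.1}$$
Let $S_n(D)$ be the supremum of $M_n(\mathcal Q)$ over all submodels whose affine span has dimension at most $D$. These include all submodels with $D+1$ elements.

For a prior $\pi$, let $P\sim\pi$ and put $I(\pi)=I(P;X_1)$. The distortion-rate function of $\kappa$ is
$$\Psi_\pi(i)=\inf\{E\|\kappa(P)-T\|^2:\ I(P;T)\le i\},$$
where $T$ ranges over all random vectors jointly distributed with $P$. Define the *Fano bound*
$$F_n(N)=\sup\{\Psi_\pi(nI(\pi)):\ \pi\text{ has at most }N\text{ atoms}\}.$$
Every estimator satisfies $I(P;T)\le nI(\pi)$. Hence $\Psi_\pi(nI(\pi))\le B_n(\pi)$, and
$$F_n(N)\le S_n(N-1)\le M_n.\tag{2.2}$$

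Call $P_0\in\mathcal P$ a *centre of depth* $b\in(0,1]$ if
$$P_0+b(P-P')\in\mathcal P,\qquad\text{every }P,P'\in\mathcal P.$$
If $\mathcal P$ is symmetric about $P_0$, then $P_0$ is a centre of depth $1/2$.

We need three elementary facts. First, if $V$ takes its values in a set of diameter $\Delta$, Pinsker's inequality gives
$$E\|E(V\mid U)-EV\|^2\le\tfrac12\Delta^2I(U;V).\tag{2.3}$$

Second, let $\pi$ be uniform on $\{P,P'\}$, and put $\delta=\|\kappa(P)-\kappa(P')\|$. By (2.3), $\Psi_\pi(1/4)\ge\delta^2/8$. Moreover
$$I(\pi)\le\tfrac12\int\frac{(p-p')^2}{p+p'}\le2(1-\rho(P,P')).$$
Consequently
$$\delta^2\le8F_n(2)\ \text{ if }1-\rho(P,P')\le\frac1{8n},\qquad\delta^2\le32nF_n(2)\ \text{ always}.\tag{2.4}$$
For the last inequality, shrink the pair towards its midpoint by the factor $t=(4n)^{-1/2}$, which makes $I(\pi)\le t^2$.

Third, for every positive integer $L$,
$$M_n\le32L^2M_{2Ln}.\tag{2.5}$$
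Indeed, fix $P_*\in\mathcal P$ and transform a prior by $P\mapsto(1-\lambda)P_*+\lambda P$, where $\lambda=1/(4L)$. Reveal which of the $2Ln$ observations come from $P$. With probability at least $1/2$ there are at most $n$ of them. The new Bayes risk is therefore at least $\lambda^2B_n(\pi)/2$.

## 3 Least Favourable Submodel Theorem

The first two theorems reverse (2.2) up to logarithms.

**THEOREM 3.1.** *There are integers $N_k\le(2k)^{Ck}$ and $L=L_k\le C\log(2k)$ such that, for every dominated convex model, every affine $\kappa:\mathcal P\to\mathbb R^k$ and every $n$, the number $F=F_n(N_k)$ satisfies*
$$M_{2Ln}\le CLF,\qquad M_n\le CL^3F.\tag{3.1}$$
*If $\mathcal P$ has a centre of depth $b$, then*
$$M_n\le Cb^{-2}LF.\tag{3.2}$$

**THEOREM 3.2.** *Let $\kappa$ be an affine map from a dominated convex model to a Hilbert space. Suppose that its range is totally bounded, has diameter $\Delta>0$, and can be covered by $N\ge2$ balls of radius $\Delta/\sqrt n$. Then (3.1) holds with*
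$$L=\lceil\log_2(2+n\log N)\rceil,\qquad F=F_n(N^2).$$
*So does (3.2) if the model has a centre of depth $b$.*

If the entropy of $\kappa(\mathcal P)$ at radius $\varepsilon$ is bounded by a power of $1/\varepsilon$, then $L=O(\log n)$. The Fano bound then determines the minimax risk up to a factor $O(\log^3n)$, without any relation between the loss and the Hellinger metric.

The next theorem shows that the logarithm in (3.2) is not a defect of Fano's inequality. It remains when every submodel of bounded dimension is solved exactly.

**THEOREM 3.3.** *In each of the following cases there are a convex model of densities on $[0,1]$ with values in $[1/2,3/2]$, a bounded nonconstant affine functional, and sample sizes $n_1<n_2<\cdots$ with the stated property for all large $j$.*

(i) *For any given $k$, the functional is $\mathbb R^k$-valued, the model is symmetric about the uniform distribution, and*
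$$M_{n_j}\ge c\log(2k)\,S_{n_j}(j).$$

(ii) *The functional is real and*
$$M_{n_j}\ge(1+c)\,S_{n_j}(j).$$

*If the model and the functional may depend on $n$, the same inequalities hold between $M_n$ and $S_n(D_n)$ for all large $n$, with $D_n\to\infty$.*

Theorems 3.1 and 3.2 are proved in §7, and Theorem 3.3 in §10.

## 4 Passing to the Limit

Let $\kappa$ be $\mathbb R^k$-valued and suppose that $0<M_n<\infty$. The model and the functional may depend on $n$, but $k$ is fixed. Choose any set $H$ and any elements $P_{n,h}$ of the model. Suppose that, along a sequence of sample sizes, $(P_{n,h}^n:h\in H)$ converges weakly to a dominated experiment $\mathcal E$ and
$$M_n^{-1/2}\{\kappa(P_{n,h})-\kappa(P_{n,h_0})\}\to\kappa'(h),\qquad\text{every }h\in H.$$
Call the minimax risk for estimating $\kappa'$ in $\mathcal E$ a *limit bound*. It is the bound supplied by Theorem 6.1 of van der Vaart (1991) for quadratic loss, normalized so that a sharp bound equals one.

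**THEOREM 4.1.** *Every increasing sequence of sample sizes has a subsequence with a limit bound of at least $c/\log^3(2k)$, obtained from an experiment with at most $N_k$ parameters. If the models have centres of depth $b$, this improves to $cb^2/\log(2k)$.*

*In the models of Theorem 3.3, every limit bound along a subsequence of $(n_j)$ is at most $C/\log(2k)$ in case* (i), *and at most $1/(1+c)$ in case* (ii).

*Proof.* In an experiment with a finite parameter set, the Bayes risk is the integral of
$$v\mapsto\inf_t\sum_h\pi_hv_h\|t-\kappa'(h)\|^2$$
with respect to the canonical measure on the simplex. It is therefore jointly continuous in the experiment, the prior and the functional.

For each $n$ choose a prior with at most $N_k$ atoms and Bayes risk at least $3F/4$, where $F=F_n(N_k)$. By Lemma 6.2 below, it has a conditional prior with Bayes risk at least $F/2$, on whose support $\kappa$ has diameter at most $Ck^{5/2}\sqrt{M_n}$. Take a subsequence along which the canonical measures, the prior weights and the normalized differences of $\kappa$ converge. Theorem 3.1 gives the first two assertions.

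Conversely, by the minimax theorem a limit bound is a supremum of Bayes risks of finitely supported priors. Each of these is at most $\limsup S_n(D)/M_n$ along the sequence, for some fixed $D$. Now apply Theorem 3.3. □

## 5 Some Examples

### 5.1 Information Loss Models

Let $P=AG$, where $A$ is a known Markov kernel and $G$ ranges over a convex set of distributions. Suppose that the model is dominated and that $\int f_1\,dG,\dots,\int f_k\,dG$ are identified. Theorem 3.1 applies to this vector whether or not it is differentiable. Examples are $k$ values of the distribution function in deconvolution, or in interval censoring with a known law of the inspection times. Theorem 3.2 applies to an identified distribution function regarded as an element of $L_2[0,1]$.

### 5.2 Bounded Smoothness Classes

Let $\|\cdot\|_*$ be any seminorm and let $a\ge2$. Consider the densities on $[0,1]^d$ with $p\le a$ and $\|p-1\|_*\le1$. The uniform density is a centre of depth $1/a$. The image of this class under a Markov kernel has a centre of the same depth. Thus (3.2) covers direct and indirect estimation over bounded Hölder, Sobolev and Besov classes of this form.

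## 6 Reducing Side Information

Suppose the statistician is told an approximation $U$ to $\kappa(P)$. We repeatedly replace $U$ by a variable that carries half as much information, at a cost of order $F$ in risk. Convexity is what makes this possible: conditional expectations of $P$ given $U$ form a submodel, to which the definition of $F$ applies.

The use of the chain rule below is familiar from Yang & Barron (1999) and Raghavendra & Tan (2012). Inequality (6.6) is of the type used by Russo & Zou (2016). For multiscale arguments with mutual information, see Asadi, Abbe & Verdú (2018).

**LEMMA 6.1.** *Suppose the convex hull of $\kappa(\operatorname{supp}\pi)$ has diameter at most $\Delta$ and an $\varepsilon$-net $G$ of at most $N$ points. Put $F=F_n(N^2)$ and $L=\lceil\log_2(2+\Delta^2\varepsilon^{-2}\log N)\rceil$. Then*
$$B_{2Ln}(\pi)\le4L(F+\varepsilon^2).\tag{6.1}$$
*If $\mathcal P$ has a centre of depth $b$, then*
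$$B_n(\pi)\le CL(b^{-2}F+\varepsilon^2).\tag{6.2}$$

*Proof.* We use the definition of $F$ in the following form. Let $Q\sim\pi'$, a prior with at most $N^2$ atoms. Let $G'$ be a finite $\varepsilon'$-net for the convex hull of its functional values. Then there is a Markov kernel producing $T\in G'$ from $Q$ such that
$$I(Q;T)\le nI(\pi'),\qquad E\|\kappa(Q)-T\|^2\le(\sqrt F+\varepsilon')^2.\tag{6.3}$$
To see this, take a nearly optimal variable in the definition of $\Psi_{\pi'}$, replace it by the conditional expectation of $\kappa(Q)$ given it, and round to $G'$. Then use compactness of the set of stochastic matrices.

(i) Let $P\sim\pi$ and, given $P$, let $X_1,X_2,\dots$ be i.i.d. Call a pair $(U,t)$ *admissible* if $U$ is $G$-valued and, given $(P,X^t)$, independent of the later observations. We claim that every admissible pair yields another, $(U',s)$, with $s\le t+2n$ and
$$I(U';P\mid X^s)\le\tfrac12I(U;P\mid X^t),\tag{6.4}$$
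$$E\|\kappa(P)-U'\|^2\le E\|\kappa(P)-U\|^2+(\sqrt F+\varepsilon)^2.\tag{6.5}$$

For $s\ge t$, the chain rule gives
$$I(U;P\mid X^s)-I(U;P\mid X^{s+1})=I(U;X_{s+1}\mid X^s).$$
Hence some $s\in\{t,\dots,t+2n-1\}$ satisfies
$$nI(U;X_{s+1}\mid X^s)\le\tfrac12I(U;P\mid X^t).$$
Put $Q=E(P\mid U,X^s)$. This is a finite convex combination of elements of $\mathcal P$, and it is the conditional law of $X_{s+1}$ given $(U,X^s)$. Given $X^s=x$, the law $\pi_x$ of $Q$ has at most $N$ atoms, and
$$I(\pi_x)=I(U;X_{s+1}\mid X^s=x).$$

Generate $U'\in G$ from $Q$ by a kernel as in (6.3) for $\pi_x$, using independent randomization. The kernel can be chosen measurably in $x$, because the two constraints are measurable in $x$ and continuous on a compact set of matrices. Then
$$I(U';P\mid X^s)\le I(U';Q\mid X^s)\le nI(U;X_{s+1}\mid X^s),$$
which proves (6.4). Since $\kappa(Q)=E(\kappa(P)\mid U,X^s,U')$,
$$E\|\kappa(P)-U'\|^2=E\|\kappa(P)-\kappa(Q)\|^2+E\|\kappa(Q)-U'\|^2.$$
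The first term is at most $E\|\kappa(P)-U\|^2$. This proves (6.5).

Start with $t=0$ and with $U$ a point of $G$ nearest to $\kappa(P)$. After $L$ steps we have $t\le2Ln$ and $I(U;P\mid X^t)\le2^{-L}\log N$. Applying (2.3) conditionally on $X^t$ gives
$$B_t(\pi)\le E\|\kappa(P)-U\|^2+\tfrac12\Delta^22^{-L}\log N\le\tfrac32\varepsilon^2+L(\sqrt F+\varepsilon)^2.$$
This implies (6.1).

(ii) With a centre, no further observations are needed. Let $P'$ be a draw from the posterior given $X^n$, conditionally independent of $P$. Set
$$g=\frac{d(P-P')}{dP_0},\qquad\zeta=\kappa(P)-\kappa(P').$$
Then $E\zeta=0$ and $B_n(\pi)=E\|\zeta\|^2/2$. The definition of a centre implies $|g|\le1/b$, and $dQ/dP_0\le2/b$ for all $Q\in\mathcal P$.

Fix a function $f$ with $|f|\le1/b$, put $\lambda=b/16$, and write
$$nP_0(gf)=\sum_{i=1}^n(Pf-f(X_i))+\sum_{i=1}^n(f(X_i)-P'f).$$
The pairs $(P,X^n)$ and $(P',X^n)$ have the same law. The Cauchy–Schwarz inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
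$$E\exp\{\lambda nP_0(gf)\}\le\exp\{8\lambda^2nP_0f^2/b\}=\exp\{\lambda nP_0f^2/2\}.$$

Let $U$ be any finite-valued variable jointly distributed with $(P,P')$. Put $g_U=E(g\mid U)$ and $\zeta_U=E(\zeta\mid U)$. For each value $u$, take $f=g_u$ and use the inequality $\int\phi\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^\phi d\mu$, where $\nu$ and $\mu$ are the conditional and unconditional laws of $(P,P')$. Averaging over $u$ gives
$$nE\,P_0g_U^2\le\frac{32}{b}\,I(U;P,P').\tag{6.6}$$

Set $a=b/8$ and $dQ=(1+ag_U)\,dP_0$. Then $Q\in\mathcal P$ and $\kappa(Q)=\kappa(P_0)+a\zeta_U$. Its law $\pi'$ satisfies
$$nI(\pi')\le nE\,\mathrm{KL}(Q\|P_0)\le na^2E\,P_0g_U^2\le\tfrac12I(U;P,P').$$
Suppose that $U$ takes values in $G-G$. Apply (6.3) with the net $\kappa(P_0)+a(G-G)$, and rescale. As in (i), this yields $U'\in G-G$ with at most half the information about $(P,P')$ and
$$E\|\zeta-U'\|^2\le E\|\zeta-U\|^2+(\sqrt F/a+2\varepsilon)^2.$$
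Start with a point of $G-G$ nearest to $\zeta$, which has information at most $2\log N$. After $L$ steps, (2.3) gives
$$E\|\zeta\|^2\le8\varepsilon^2+L(\sqrt F/a+2\varepsilon)^2,$$
and (6.2) follows. □

For functionals in $\mathbb R^k$, the diameter can be reduced to a multiple of $\sqrt F$ that depends only on $k$.

**LEMMA 6.2.** *Let $\kappa$ be $\mathbb R^k$-valued, let $0<F<\infty$ satisfy $F\ge F_n(2)$, and let $t\ge n$. For every prior $\pi$ there is a cube $A$ of side $Ck^2\sqrt F$ such that*
$$B_t(\pi(\cdot\mid\kappa\in A))\ge B_t(\pi)-F/4.$$

*Proof.* Put $a=3\sqrt F$. Suppose that $\|\kappa(Q)-\kappa(Q')\|\ge ja$ for an integer $j\ge1$. Apply (2.4) to $Q$ and $Q+(Q'-Q)/j$. Concavity of the affinity then gives $1-\rho(Q,Q')\ge j/(8n)$.

We use Le Cam's inequality for convex hulls (Le Cam, 1986, §16.4): if all affinities between two convex sets are at most $\rho$, then all affinities between mixtures of their $t$-fold products are at most $\rho^t$.

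Fix a coordinate of $\kappa$, and let $A_i$ be the convex set of measures for which it lies in $[ia,(i+1)a)$. Let $\pi_i=\pi(A_i)$, and let $p_i$ be the density of $X^t$ given $P\in A_i$. If $P'$ is a posterior draw and $|i-i'|=j+1$, then
$$\Pr(P\in A_i,P'\in A_{i'})=\int\frac{\pi_ip_i\,\pi_{i'}p_{i'}}{\sum_l\pi_lp_l}\le\sqrt{\pi_i\pi_{i'}}\;e^{-j/8}.$$
Since $\sum_i\sqrt{\pi_i\pi_{i+j+1}}\le1$, every coordinate of $\zeta=\kappa(P)-\kappa(P')$ has third absolute moment at most $Ca^3$.

Partition $\mathbb R^k$ by a uniformly shifted grid of cubes of side $l$. The Bayes risk when the cube containing $\kappa(P)$ is revealed is at least
$$\tfrac12E\|\zeta\|^2\,1\{\kappa(P)\text{ and }\kappa(P')\text{ lie in the same cube}\}.$$
Averaged over the shift, this falls short of $B_t(\pi)$ by at most
$$E\|\zeta\|^2\|\zeta\|_1/(2l)\le Ck^2a^3/l.$$
Choose $l=Ck^2\sqrt F$ so that the last expression is at most $F/4$. Some shift and some cube then have the required property. □

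## 7 Proof of Theorems 3.1 and 3.2

For Theorem 3.2, apply Lemma 6.1 with $\varepsilon=\Delta/\sqrt n$. By (2.4), $\varepsilon^2\le32F$. Take the supremum over priors and use (2.1) and (2.5).

For Theorem 3.1, note that a cube of side $Ck^2\sqrt F$ has a $\sqrt F$-net of $N\le(Ck^{5/2})^k$ points, where $N\ge2$ does not depend on $F$. Set $N_k=N^2$ and $F=F_n(N_k)$. If $F=\infty$ there is nothing to prove. If $F=0$, then $\kappa$ is constant by (2.4).

Otherwise let $L$ be the integer in Lemma 6.1 for $\varepsilon=\sqrt F$ and $\Delta=Ck^{5/2}\sqrt F$. It depends only on $k$ and is at most $C\log(2k)$. Apply Lemma 6.2 with $t=2Ln$, or with $t=n$ if there is a centre. Then apply Lemma 6.1 to the conditional prior, and finish with (2.1) and (2.5). □

## 8 A Gaussian Construction

In this section and the next, one observes $Y=\theta+Z$, where $Z$ is standard normal and $\theta$ belongs to a polytope. We describe a way of choosing its vertices.

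The coordinates are grouped into *blocks*. A block has a dimension $d$, an *energy* $m$, and a finite list of *codewords*. All codewords are drawn independently and uniformly from the corresponding sets $\{\pm d^{-1/2}\}^d$. In each block, a vertex equals $\sqrt m$ times one of the codewords. Each vertex has a *label* $u$ in a finite set $\mathcal U$. In a *plain* block the codeword is selected by a given function of the label.

The other blocks form *chains*. A chain is specified by numbers $m\ge1$ and $0<\varepsilon\le1/100$, a subset $\mathcal U'\subset\mathcal U$, and a map $\phi$ on $\mathcal U'$ taking at most $e^{m/\varepsilon}$ values. Put
$$m_j=32^jm,\qquad\varepsilon_j=2^{-j}\varepsilon,\qquad d_j=\Big\lceil\frac{8m_j}{\varepsilon\varepsilon_j^2}\Big\rceil.$$
The chain has blocks $j=1,\dots,J$, with energy $m_j$ and dimension $d_j$.

It also has *links* $j=0,\dots,J$. Link $j$ has $\lceil e^{m_j/\varepsilon}\rceil$ *entries*. Each of these owns one codeword in block $j$ and one in block $j+1$, as far as those blocks exist. Identify the values of $\phi$ with distinct entries of link $0$. Vertices select entries as follows.

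- If $u\in\mathcal U'$, the vertex selects entry $\phi(u)$ of link $0$ and an arbitrary entry of each of the links $2,4,\dots$.
- If $u\notin\mathcal U'$, it selects an arbitrary entry of each of the links $1,3,\dots$.

In either case exactly one codeword is selected in each block. All labels and all choices of the arbitrary entries are allowed.

A distribution $\tau$ on labels defines a prior on vertices, by making the arbitrary choices independently and uniformly. Let $p_\tau$ be the resulting density of the observation. Let $q$ be the density obtained by using a fresh uniform sign vector, suitably scaled, in every block. Write $e(u,u')$ for the total energy of the codewords shared by the labels $u$ and $u'$ through plain blocks and links numbered $0$. Finally put
$$\omega=\sum_{\text{chains}}2e^{-1600m}.$$

The next lemma is a second moment version of Wyner's (1975) soft covering argument. Its bounds do not depend on $J$.

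**LEMMA 8.1.** *With $E_{\rm code}$ denoting expectation over the codewords, and $u,u'$ independent with law $\tau$,*
$$E_{\rm code}\int p_\tau^2/q\le e^\omega\,E\exp\{\tfrac32e(u,u')\}.\tag{8.1}$$
*With probability at least $1-\omega$, the codewords in each block $j$ of each chain satisfy*
$$|\langle a,a'\rangle|\le\varepsilon_j\quad\text{whenever they belong to different entries}.\tag{8.2}$$

*Proof.* Consider a block of energy $m$, and let $\varphi$ be the standard normal density. By Jensen's inequality, the factor $q_*$ of $q$ for this block is at least $e^{-m/2}\varphi$. Thus
$$\int\varphi(y-\sqrt m\,a)\,\varphi(y-\sqrt m\,a')/q_*(y)\,dy$$
has expectation one if $a$ and $a'$ are independent codewords. It is at most $e^{3m/2}$ if they are the same codeword.

Expand $p_\tau^2$ using two independent vertices. Given their labels, they share an entry of link $j\ge1$ with probability at most $e^{-100m_j}$, independently over links and chains. The energy of that entry is at most $33m_j$. Each such link therefore contributes a factor of at most $1+e^{-50m_j}$. Since $\sum_{j\ge1}e^{-50m_j}\le2e^{-1600m}$, we obtain (8.1).

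Block $j$ contains at most $8e^{2m_j/\varepsilon}$ pairs of codewords. By Hoeffding's inequality, each pair violates (8.2) with probability at most $2e^{-4m_j/\varepsilon}$. The product is at most $e^{-50m_j}$, and summing proves the second assertion. □

Assume (8.2). Write $\theta=\theta(w)$ as a combination of vertices with signed weights satisfying $\|w\|_1\le1$. For a given chain, the weight of an entry is the sum of the weights of the vertices that select it. Let $Q_j(w)$ be the sum of the squared weights of the entries of link $j$.

**LEMMA 8.2.** *For every submodel of affine dimension at most $D$ there is a statistic $\hat Q$, based on the blocks of the chain, such that*
$$\Pr\nolimits_{\theta(w)}(|\hat Q-Q_0(w)|>3\varepsilon)\le Ce^{-c\varepsilon^5m}+o(1)$$
*whenever $\|w\|_1\le1$ and $\theta(w)$ belongs to the submodel. The remainder tends to zero as $J\to\infty$, for fixed $D,m,\varepsilon$, uniformly in the submodel, the weights and the codewords satisfying (8.2).*

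*Proof.* By (8.2), for arbitrary signed weights,
$$\big|\,\|\theta_j(w)\|^2/m_j-Q_{j-1}(w)-Q_j(w)\big|\le\varepsilon_j\|w\|_1^2.\tag{8.3}$$
Put $T_j=(\|Y_j\|^2-d_j)/m_j$. We have $\|\theta_j\|^2\le m_j$, and $\Pr(|\chi_d^2-d|>t)\le2e^{-t^2/(8d)}$ for $t\le d$. Together with the normal tail bound for $\langle\theta_j,Z_j\rangle$, this gives
$$\Pr\big(|T_j-\|\theta_j\|^2/m_j|>\varepsilon_j\big)\le4e^{-c\varepsilon^52^jm}.$$
The alternating sum of the terms $Q_{j-1}+Q_j$ telescopes. Hence, outside an event of probability at most $Ce^{-c\varepsilon^5m}$,
$$\Big|\sum_{j=1}^J(-1)^{j-1}T_j+(-1)^JQ_J(w)-Q_0(w)\Big|\le2\varepsilon.\tag{8.4}$$

The submodel is needed only to estimate $Q_J$. Project $Y_J$ on the affine span of the $J$th blocks of the submodel. The result $\tilde\theta_J$ has mean squared error at most $D$. Choose, measurably, weights $\hat w$ with $\|\hat w\|_1\le1$ that minimize $\|\theta_J(\hat w)-\tilde\theta_J\|$. Applying (8.3) to $\hat w-w$ gives
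$$E\,Q_J(\hat w-w)\le4D/m_J+4\varepsilon_J\to0.$$
Also $|Q_J(\hat w)-Q_J(w)|\le2Q_J(\hat w-w)^{1/2}$. In view of (8.4), we may take
$$\hat Q=\sum_{j=1}^J(-1)^{j-1}T_j+(-1)^JQ_J(\hat w).\qquad\square$$

## 9 Two Gaussian Examples

### 9.1 A Logarithmic Gap

The prior in this example has the tree structure of Derrida's (1985) generalized random energy model.

**PROPOSITION 9.1.** *For every sufficiently large integer $L$ there is $k\le e^{CL}$ with the following property. For every $D$ there are a symmetric polytope and a linear map $\kappa$ into $\mathbb R^k$, bounded by $\sqrt L$ on the polytope, such that some prior has Bayes risk at least $L/2$, while every submodel of dimension at most $D$ has minimax risk at most $66$.*

*Proof.* (i) *Construction.* Let $B$ be a large absolute integer, and put $i_\ell=B^{L+\ell}$ for $0\le\ell\le L$. The *nodes* of depth $\ell$ are the binary strings of length $i_\ell$. Their descendants are their extensions. The labels are the nodes of depth $L$.

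For each $1\le\ell\le L$, take a plain block of dimension $8L^2i_\ell$ and energy $i_\ell/100$. It has one codeword $v_\nu$ for each node $\nu$ of depth $\ell$, and a label selects the codeword of its ancestor. Let $\kappa_\ell$ be this block of $\theta$ divided by $\sqrt{i_\ell/100}$. Put $\kappa=(\kappa_1,\dots,\kappa_L)$, which has dimension at most $16L^2B^{2L}$.

For each node $\nu$ of depth $\ell\ge1$ and each $1\le h\le L-\ell$, take a chain $(\nu,h)$ with
$$\varepsilon=\varepsilon(h)=2^{-h}/1000,\qquad m=\varepsilon(h)\,i_{\ell+h}.$$
Its set $\mathcal U'$ consists of the labels descending from $\nu$, and $\phi$ maps such a label to its ancestor of depth $\ell+h$. The polytope is the convex hull of all vertices and their negatives.

For these chains $\varepsilon^5m=10^{-18}(B/64)^hi_\ell$, and there are $2^{i_\ell}$ chains for given $\ell$ and $h$. We can therefore fix $B$ so large that
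$$\omega+\sum_{\text{chains}}Ce^{-c\varepsilon^5m}\le CL^2e^{-B^L}.\tag{9.1}$$
By Hoeffding's inequality, with probability tending to one as $L\to\infty$, distinct nodes of equal depth satisfy
$$|\langle v_\nu,v_{\nu'}\rangle|\le1/L.\tag{9.2}$$

(ii) *The full model.* Take the uniform distribution on labels, and let $V$ be the ancestor of depth $0$. Given $V$, two independent labels agree to depth $\ell\ge1$ with probability at most $2^{-i_\ell/2}$. If they agree to depth $\ell$ and no further, then
$$e(u,u')\le(0.01+0.032)\sum_{1\le l\le\ell}i_l.$$
This is zero for $\ell=0$ and at most $0.084\,i_\ell$ otherwise. Thus, conditionally on $V$,
$$E\exp\{\tfrac32e(u,u')\}\le1+\sum_{\ell\ge1}e^{-i_\ell/5}.$$

By Lemma 8.1 we can choose codewords that satisfy (8.2) and (9.2), and for which the average chi-square divergence of $\mathcal L(Y\mid V)$ from $q$ is $o(1)$ as $L\to\infty$, uniformly in $J$. Any guess of $V$ from $Y$ is then correct with probability at most $2^{-i_0}+o(1)$.

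In particular, a posterior draw $\theta'$ has a different ancestor of depth $0$ with probability $1-o(1)$. In that case its ancestors differ at every depth. By (9.2), the Bayes risk is
$$L-E\langle\kappa(\theta),\kappa(\theta')\rangle\ge L-1-o(L)\ge L/2.$$

(iii) *Submodels.* Fix a submodel of dimension at most $D$ and a point $\theta(w)$ in it. Let $w(\nu)$ and $W(\nu)$ be the sums of the weights and of the absolute weights of the vertices whose labels descend from $\nu$. For the chain $(\nu,h)$,
$$Q_0=\sum_\mu w(\mu)^2,$$
where $\mu$ ranges over the descendants $h$ levels below $\nu$.

Call $\nu$ *found* if $\hat Q>4\varepsilon(h)$ for one of its chains. Estimate $\kappa_\ell$ by projecting the normalized observation in the $\ell$th plain block on the span of the codewords of found nodes, and then on the unit ball. The total loss is always at most $4L$.

Let $\Omega$ be the event that every $\hat Q$ is accurate to within $3\varepsilon(h)$. By (9.1) and Lemma 8.2, its complement contributes at most $1/2$ to the risk if first $L$ and then $J$ are large. On $\Omega$, at most $\sum_h\varepsilon(h)^{-1}\le2000\cdot2^L$ nodes are found at each depth, because the values of $Q_0$ for given $\ell$ and $h$ sum to at most one. The plain blocks are independent of the chains. By (9.2), the conditional risk given the chains is therefore, on $\Omega$, at most
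$$\sum_{\nu\text{ not found}}w(\nu)^2+1+\sum_{\ell=1}^L\frac{2\cdot10^5\,2^L}{i_\ell}.\tag{9.3}$$
The last sum is at most $1/2$ for large $L$. It remains to show that the first, which runs over depths $1,\dots,L$, is at most $64$.

Fix $j\ge0$, and put $t=2^{-j}$ and $h=2j+2$. Suppose $\nu$ is not found and $|w(\nu)|\ge t$. Each descendant $\mu$ that lies $h$ levels below $\nu$ satisfies $|w(\mu)|\le\sqrt{7\varepsilon(h)}\le t/2$. Hence
$$W(\nu)-W(\mu)\ge|w(\nu)-w(\mu)|\ge t/2.$$
It follows that
$$\sum_\mu(W(\mu)-t/2)_+\le(W(\nu)-t/2)_+-t/2,\tag{9.4}$$
as one checks according to whether zero, one, or at least two terms on the left are positive. This includes the case that there are no such descendants. For every other node, (9.4) holds without its last term.

Set $A_\ell=\sum_{\nu\text{ of depth }\ell}(W(\nu)-t/2)_+\le1$, with $A_\ell=0$ for $\ell>L$. Since $\sum_{\ell\ge1}(A_\ell-A_{\ell+h})\le h$, at most $2h/t$ nodes with $|w(\nu)|\ge t$ are not found. Summing over dyadic ranges of $|w(\nu)|$ bounds the first term of (9.3) by
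$$\sum_{j\ge0}8(2j+2)2^{-j}=64.\qquad\square$$

### 9.2 A Gap for a Real Functional

We start from a problem in the plane. A point $z=(x,s)$ gives the observation $Y_0\sim N(x,\sigma^2)$, and $s$ is to be estimated. For the uniform prior on $z_\pm=\pm(\sigma^2,1)$, the Bayes estimator is $\tanh Y_0$. Indeed, the two normal densities satisfy
$$(1-\tanh y)\varphi_+(y)=(1+\tanh y)\varphi_-(y).\tag{9.5}$$

Let $R(z)$ be the risk of this estimator, and put $r=R(z_\pm)$. Let $\mu(x)$ and $v(x)$ be the mean and variance of $\tanh Y_0$. For small $\sigma$ set $s_\pm=\mu\pm\sqrt{r-v}$, so that
$$r-R(x,s)=(s_+(x)-s)(s-s_-(x)).\tag{9.6}$$
As $\sigma\to0$, the functions $s_\pm$ converge to $\tanh x\pm1$ in $C^2[-1,2]$.

Define $g$ on $[-\sigma^2,2]$ as follows. Its graph joins $z_-$ to $z_+$, and $z_+$ to $(1/2,s_+(1/2))$, by line segments. On $[1/2,2]$ it equals $s_+$. Let $f$ be the affine function that agrees with $g$ at the two endpoints, and put
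$$\Gamma=\{(x,s):-\sigma^2\le x\le2,\ f(x)\le s\le g(x)\}.$$

**LEMMA 9.2.** *For sufficiently small $\sigma$, the function $g$ is concave, and strongly concave on $[1/2,2]$. Moreover, there are a bounded function $\psi$ and positive numbers $t_0,c_1,C_1$ such that, for $(x,s)\in\Gamma$ and $0\le t\le t_0$,*
$$E_x\{s-\tanh Y_0-t\psi(Y_0)\}^2\le r-c_1t\,1\{x\ge1/4\}+C_1t^2.\tag{9.7}$$

*Proof.* The first segment of $g$ has slope $\sigma^{-2}$. The slope of the second tends to $2\tanh(1/2)$, which exceeds $\tanh'(1/2)$. Since $\tanh''<0$ on $[1/2,2]$, the assertions on concavity follow.

The function $\tanh(x)/x$ is strictly decreasing on $[0,1/2]$ and has a nonzero derivative at $1/2$. For small $\sigma$ it follows that $g<s_+$ on $[-\sigma^2,1/2)$, except at $\sigma^2$, and that $s_+-g$ grows linearly on both sides of $\sigma^2$. Furthermore, $f'>1.4$ and $s_-'<1.1$, so $f-s_-$ grows linearly from its zero at $-\sigma^2$.

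By (9.6), $R\le r$ on $\Gamma$. Equality holds only at $z_\pm$ and on the arc $\{(x,g(x)):1/2\le x\le2\}$. Near $z_\pm$, the difference $r-R(z)$ is at least a positive multiple of $\|z-z_\pm\|$.

Let $\psi(y)=1\{y>1/4\}-c_\sigma$ and
$$\Phi(x,s)=E_x\{(s-\tanh Y_0)\psi(Y_0)\}.$$
Choose $c_\sigma$ so that $\Phi(z_+)=0$. Then $\Phi(z_-)=0$ by (9.5). As $\sigma\to0$ we have $c_\sigma\to0$, and $\Phi\to1$ uniformly on the arc. Fix $\sigma$ small enough that $\Phi>0$ there.

The left side of (9.7) equals $R-2t\Phi+t^2E_x\psi^2$. Near $z_\pm$, the Lipschitz function $2t\Phi$ is bounded in absolute value by $r-R$ for small $t$. Near the arc, $\Phi$ is bounded away from zero. On the rest of $\Gamma$, $r-R$ is bounded away from zero. These three observations prove (9.7). □

We now add many points just above the arc. In the full model a prior can use them without being noticed. In a submodel of bounded dimension their use is detected.

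**PROPOSITION 9.3.** *There are numbers $0<r_1<r_2$ with the following property. For every $D$ there are a polytope and a real linear functional, bounded by $3$ on it, such that some prior has Bayes risk at least $r_2$, while every submodel of dimension at most $D$ has minimax risk at most $r_1$.*

*Proof.* Fix a small $\sigma$ as in Lemma 9.2. Constants in this proof may depend on $\sigma$, but not on $m$, $J$ or $D$.

(i) *Construction.* Let $m$ be large, and put $N=\lfloor e^{100m}\rfloor$ and $\beta=c_0N^{-2}$. Define
$$x_i=1+\frac i{2N},\qquad z_i=(x_i,g(x_i)+\beta),\qquad i=1,\dots,N.$$
The labels are $+,-,1,\dots,N$. Take one chain with parameters $m$ and $\varepsilon=1/100$, with $\mathcal U'=\{1,\dots,N\}$ and $\phi$ the identity. Attach $z_u$ to every vertex with label $u$, and take the convex hull. The observation consists of $Y_0/\sigma$ and the blocks of the chain. The functional is $s$.

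For a convex combination of vertices, let $w_u$ be the weight of label $u$. Put $\lambda=\sum_{i=1}^Nw_i$, and let $z=(x,s)$ be the resulting point in the plane. Call the combination *sharp* if $w_i>0.9$ for some $1\le i\le N$. The point $z-(0,\lambda\beta)$ always belongs to $\Gamma$. We claim that, for small $c_0$, the point $z$ itself belongs to $\Gamma$ unless the combination is sharp.

It suffices to show that $g(x)-\sum_uw_ug(x_u)\ge\lambda\beta$, where $x_\pm=\pm\sigma^2$. If $l$ is a supporting line of $g$ at $x$, the left side equals $\sum_uw_u(l-g)(x_u)$. Concavity of $g$, and strong concavity on $[1/2,2]$, give $(l-g)(x_i)\ge c(x_i-x)^2$.

- If $x\le3/4$, the sum is therefore at least $c\lambda$.
- If $x>3/4$, then also $(l-g)(x_\pm)\ge c$. At most one $x_i$ lies at distance less than $1/(4N)$ from $x$, and it has weight at most $0.9$. The sum is thus at least $cN^{-2}$.

This proves the claim.

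(ii) *The full model.* Let $p_1$ be the density of the chain observation for either label $\pm$. Let $p_2$ be its density for a uniform label in $\{1,\dots,N\}$. By Lemma 8.1,
$$E_{\rm code}\int(p_1-q)^2/q\le4N^{-16},\qquad E_{\rm code}\int p_2^2/q\le e^\omega(1+e^{48m}/N)\le3.$$
Choose codewords satisfying (8.2) for which these two integrals are at most $20N^{-16}$ and $10$. The Chebyshev and Cauchy–Schwarz inequalities give
$$\int_{\{p_1<q/2\}}p_2\le30N^{-8}.\tag{9.8}$$

Give each of the labels $\pm$ mass $(1-a)/2$ and each other label mass $a/N$, where $a\le1/2$. By (9.6), the average risk of $\tanh Y_0$ is at least $r+ca\beta$. The Bayes risk equals this average risk minus $E(\hat s-\tanh Y_0)^2$, where $\hat s$ is the posterior mean.

Let $p$ be the density of the whole observation, and let $\bar p$ be its conditional density given that the label lies in $\{1,\dots,N\}$. The contributions of the labels $\pm$ to $\hat s-\tanh Y_0$ cancel by (9.5). Hence
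$$E(\hat s-\tanh Y_0)^2\le Ca^2\int\bar p^{\,2}/p.$$
We have $\bar p\le G(y_0)p_2$, where $G$ is the supremum of the $N(x,\sigma^2)$ densities over $1\le x\le3/2$. Note that $\int G^2/(\varphi_++\varphi_-)<\infty$. On $\{p_1\ge q/2\}$ use $p\ge(\varphi_++\varphi_-)q/8$. On its complement use $p\ge a\bar p$ and (9.8). The Bayes risk is therefore at least
$$r+ca\beta-Ca^2-CaN^{-8}.$$
Take $a$ to be a small multiple of $\beta$. For all large $m$, the Bayes risk is at least $r+c_2\beta^2$.

(iii) *Submodels.* Fix a submodel of dimension at most $D$. Here $Q_0=\sum_{i=1}^Nw_i^2$. Let $A=\{\hat Q>1/2\}$. For large $J$, Lemma 8.2 gives a number $\alpha\le Ce^{-cm}$ such that $\Pr(A)\ge1-\alpha$ for sharp combinations, and $\Pr(A)\le\alpha$ when $\lambda\le1/2$.

Use the estimator $\tanh Y_0+t\psi(Y_0)1_A$. The event $A$ is independent of $Y_0$. By (9.7) and (i), after enlarging $C_1$, its risk is at most
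$$r+C_1\beta\,1\{\text{sharp}\}+\Pr(A)\big(C_1t^2-c_1t\,1\{x\ge1/4\}\big).$$
Take $t=4C_1\beta/c_1$. For large $m$ we have $t\le t_0$, $C_1t\le c_1/2$ and $\alpha\le1/2$. If $x\ge1/4$, the displayed risk is then at most $r$. If $x<1/4$, then $\lambda\le x+\sigma^2<1/2$, and the risk is at most $r+C\alpha\beta^2$.

Fix $m$ so large that $C\alpha\le c_2/4$, and set
$$r_1=r+c_2\beta^2/4,\qquad r_2=r+c_2\beta^2/2.$$
These numbers do not depend on $D$. Finally, append an observed coordinate with mean $\gamma s$, so that $s$ becomes a linear function of the mean vector. The upper bound is unaffected. By continuity, the Bayes risk remains at least $r_2$ for sufficiently small $\gamma>0$. □

## 10 Proof of Theorem 3.3

Let $K_j$ and $\kappa_j$ be the polytope and functional of Proposition 9.1 or 9.3 for $D=j$. In the first case put $r_1=66$ and $r_2=L/2$. In the second case translate $K_j$ so that it contains zero. The functionals $\kappa_j$ are uniformly bounded on the sets $K_j$.

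Choose disjoint finite collections of Rademacher functions on $[0,1]$. Arrange the $j$th as a vector $\xi_j$, with one function for each coordinate of $K_j$. For a rapidly increasing sequence $n_j$, consider
$$p=1+\sum_jn_j^{-1/2}\langle\theta_j,\xi_j\rangle,\qquad\kappa(P)=\sum_jn_j^{-1/4}\kappa_j(\theta_j),\qquad\theta_j\in K_j.$$
We require $n_j^{-1/2}\sup_{K_j}\|\theta\|_1\le2^{-j-1}$, so that $1/2\le p\le3/2$. The model is convex, and it is symmetric when the $K_j$ are. Since $\theta_j=\sqrt{n_j}\,P\xi_j$, the functional is well defined and affine. We choose the $n_j$ successively, each large enough for the following approximations.

For the lower bound, set $\theta_i=0$ for $i\ne j$. For fixed $K_j$, as $n_j\to\infty$, the experiments with $n_j$ observations are locally asymptotically normal with identity information matrix. They converge to the Gaussian shift on $K_j$, and the Bayes risks of fixed priors converge. We can therefore ensure that
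$$M_{n_j}\ge(r_2-1/j)\,n_j^{-1/2}.\tag{10.1}$$

For the upper bound, take a submodel of affine dimension at most $j$. Its image under $P\mapsto\theta_j$ also has dimension at most $j$. The law of
$$Y=n_j^{-1/2}\sum_{t=1}^{n_j}\xi_j(X_t)$$
depends only on $\theta_j$. By the central limit theorem it converges weakly to $N(\theta_j,I)$, uniformly over $K_j$. After adding independent $N(0,\tau^2I)$ noise, the convergence holds in total variation, by Scheffé's lemma. Taking first $\tau$ small and then $n_j$ large, we obtain a randomized statistic whose law is within $1/j$ of $N(\theta_j,I)$ in total variation.

Apply to this statistic the Gaussian estimator for the image submodel, projected on a fixed ball containing all the sets $\kappa_j(K_j)$. This estimates $\kappa_j(\theta_j)$ with risk at most $r_1+o(1)$. The randomization can be removed by Jensen's inequality.

The sum of the terms of $\kappa$ with $i<j$ is estimated by a sample mean with risk at most $C_j/n_j$, where $C_j$ depends only on earlier choices. For large $n_j$ this is $o(n_j^{-1/2})$. The sum of the terms with $i>j$ is $o(n_j^{-1/4})$ if the sequence grows fast enough. Thus
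$$S_{n_j}(j)\le(r_1+o(1))\,n_j^{-1/2}.\tag{10.2}$$

Inequalities (10.1) and (10.2) prove (ii). They prove (i) for large $k$, on choosing $L$ of order $\log k$ and padding the functional with zeros. For bounded $k$, (i) follows from (2.2) by decreasing $c$.

For the last assertion, use at sample size $n$ only the densities $1+n^{-1/2}\langle\theta,\xi_j\rangle$ with $\theta\in K_j$, and the functional $\kappa_j(\theta)$. Let $j=D_n$ tend to infinity slowly enough for the same approximations to hold. □
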